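\documentclass[12pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterexample}{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cneu}{\textsc{c-Neutrality}}
\newcommand{\rum}{\textsf{RUM}}
\newcommand{\Pop}{\mathsf{Pop}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
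\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\COR}{COR}

\title{Categorize and aggregate:\\ rationality and the limits of Falmagne's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the aggregate choices of agents who select a class of alternatives and then an item in it.
A \emph{theory} is a family of choice functions closed under relabeling, restriction and this two-step composition.
Utility maximization is the only theory under which Sudano's neutrality axiom guarantees that the aggregate can be generated by categorizers. This refutes a previously stated characterization.
If classes are ranked rationally, conditions of Block--Marschak type characterize the aggregate, even with arbitrary behavior within classes.
Under every other theory of choice among classes, some partition of $n$ items requires $n^{\Omega(n)}$ inequalities in any exact linear characterization, even with auxiliary variables.
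If agents have personal hierarchies of classes, use a fixed finite repertoire containing an irrational rule, and take at most $h\leqslant n$ irrational steps, the least number of inequalities is $(h+2)^{\Theta(n)}$.
Among theories satisfying Expansion or Weak WARP, only utility maximization has a linear characterization of size polynomial in the number of menus.
\end{abstract}

\section*{Introduction}

Categorization is done by individuals, but it is usually observed in market shares.
For utility maximization, the passage from individuals to shares is well understood.
By the theorem of \citet{Falmagne}, choice frequencies on all menus come from a rational population exactly when the inequalities of \citet{BM} hold.
With $n$ items there are $n!$ preferences, yet the analyst checks only $n2^{n-1}$ inequalities, one for each frequency.
This paper asks when a population of categorizers admits a result of the same kind.

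Consider diners who pick a cuisine and then a restaurant serving it.
They agree on the classification of restaurants but differ in everything else, and the way a diner picks a cuisine may be correlated with the way she picks a restaurant.
If one of several pizzerias closes, no restaurant of another cuisine is affected.
\citet{Sudano} calls this property \cneu.
Her Theorem~3 states that a consequence of it characterizes populations of two-step choosers, and she interprets it as a form of substitutability unrelated to rationality.
We show that the characterization is false, and that rationality is precisely what determines whether it can be repaired.

We assume that all menus are observed. Rather than fix one behavioral model, we consider every \emph{theory}: every family of choice functions closed under relabeling, restriction and two-step composition.
Utility maximization is the smallest theory and unrestricted choice is the largest.
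The shortlisting and categorization models of \citet{MM07,MM12} lie in between.

Suppose first that the classes are common to all agents.
Utility maximization is the only theory under which \cneu{} ensures that the aggregate can be generated by agents using those classes (Theorem~\ref{T:reveal}).
If the choice \emph{among} classes is rational, Falmagne's theorem extends to arbitrary behavior \emph{within} classes, with no more inequalities than before (Theorem~\ref{T:char}).
Our main result is a converse (Theorem~\ref{T:dich}).
Under \emph{any} other theory of choice among classes, some partition requires $n^{\Omega(n)}$ inequalities in every exact linear characterization, even if choice within classes is rational.
This exceeds every polynomial in the number of menus.
With both steps unrestricted, the worst-case number is doubly exponential in $n$.

We then let each agent have her own hierarchy of classes, with rules drawn from a fixed finite repertoire that is not entirely rational.
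If at most $h\leqslant n$ steps on the way to an item are irrational, the smallest linear characterization has $(h+2)^{\Theta(n)}$ inequalities (Theorem~\ref{T:depth}).
Thus disagreement about categories is compatible with a characterization of polynomial size, while unboundedly many irrational steps are not.
Finally, utility maximization is the only theory with such a characterization among those generated by a finite repertoire, those satisfying Expansion, and those satisfying Weak WARP (Theorem~\ref{T:models}).

\paragraph{Relationship with the literature.}
Two-step composition is the \emph{resolution} of \citet{CGW}.
\citet{Sudano} and \citet{CD} study its stochastic version with independent steps, and show that it preserves random utility.
In a population the steps need not be independent.
This links our problem to joint choice by two agents \citep{CMT,KPA}, although we observe a single choice at a time.
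Our lower bounds rest on the known complexity of the correlation polytope \citep{FMPTW,KW}.
The new step is to obtain that polytope, on order $n\log n$ variables, from an \emph{arbitrary} violation of rationality.

\smallskip
Section~\ref{S:model} sets up the model and examines \cneu.
Section~\ref{S:char} gives the characterization and Section~\ref{S:dich} its converse.
Section~\ref{S:gen} allows for personal classifications, and Section~\ref{S:lit} discusses related work.
All proofs are in the Appendix.

\section{Populations with categorization}\label{S:model}

Let $X$ be a set of $n$ items. A \emph{menu} is a nonempty subset of $X$.
A \emph{stochastic choice} $p$ assigns to each menu $A$ a probability distribution $p(\cdot,A)$ on $A$.
It is \emph{positive} if $p(a,A)>0$ whenever $a\in A$; we assume this only where stated.
We write $p(S,A)=\sum_{a\in S}p(a,A)$ and often drop braces.

A \emph{choice function} selects an item $c(A)\in A$ from each menu.
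It is \emph{rational} if it maximizes a linear order, and \emph{irrational} otherwise.
We identify $c$ with the stochastic choice $\one[c(A)=a]$.
The aggregates of populations drawn from a set $\cS$ of choice functions then form the polytope $\conv\cS$.

Let $P=\{X_i\}_{i\in I}$ be a partition of $X$ into classes, and let $\pi\colon X\to I$ give the class of each item.
The \emph{resolution} of choice functions $c_I$ on $I$ and $c_i$ on $X_i$, $i\in I$, is
\[
c(A)=c_i(A\cap X_i),\qquad\text{where } i=c_I(\pi(A)).
\]

\begin{definition}
A \textbf{theory} $\cT$ assigns to every finite nonempty set $X$ a nonempty set $\cT(X)$ of choice functions on $X$, and is closed under relabeling of items, restriction to subsets, and resolution.
\end{definition}

The rational choice functions form a theory $\cL$, because a resolution of linear orders is a lexicographic order.
The polytope $\conv\cL(X)$ is the random utility model (\rum).
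Every theory contains $\cL$, since a linear order is obtained by repeated resolution of two-item choices.
We denote by $\cA$ the theory of all choice functions.

\begin{example}[\it Shortlisting and categorization]\label{E:axioms}
Consider the following properties.
\begin{itemize}
\item \emph{Expansion}: if $c(A)=c(B)=x$, then $c(A\cup B)=x$.
\item \emph{Weak WARP}: if $x\neq y$, $\{x,y\}\subseteq A\subseteq B$ and $c(xy)=c(B)=x$, then $c(A)\neq y$.
\end{itemize}
Each defines a theory.
Expansion passes to a resolution by applying it to both steps.
For Weak WARP, apply it to $c_i$ if $x,y\in X_i$, and to $c_I$ if they lie in different classes.
Weak WARP characterizes \emph{categorize then choose} \citep{MM12}, and the two properties together characterize \emph{rational shortlist methods} \citep{MM07}.
Both models are therefore theories.
\end{example}

\begin{definition}
For theories $\cT$ and $\cU$, the \textbf{population model} $\Pop(\cT,\cU,P)$ is the convex hull of the resolutions with $c_I\in\cT(I)$ and $c_i\in\cU(X_i)$ for all $i$.
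\end{definition}

Every resolution, and hence every $p\in\Pop(\cA,\cA,P)$, satisfies the axiom of \citet{Sudano} for each class.

\medskip
\noindent\cneu: for all $i\in I$, $\varnothing\neq S\subseteq X_i$ and $x\in E\subseteq X\setminus X_i$,
\[
p(x,S\cup E)=p(x,X_i\cup E).
\]

The axiom implies that the class share $p(A\cap X_i,A)$ depends only on $\pi(A)$.
Theorem~3 of \citet{Sudano} states that, for positive $p$, this last property is equivalent to $p\in\Pop(\cA,\cA,P)$.
However, an agent who chooses $a\in X_i$ from $A$ also chooses it from $A\cap X_i$.
Every $p\in\Pop(\cA,\cA,P)$ must therefore satisfy
\begin{equation}\label{E:reg}
p(a,A)\leqslant p(a,A\cap X_i)\qquad\text{for } a\in A\cap X_i .
\end{equation}

\begin{counterexample}
Take the classes $\{a,b\}$ and $\{x\}$. Let
\[
p(x,ax)=p(x,bx)=p(x,abx)=\tfrac14,\qquad p(a,ab)=\tfrac14,\qquad p(a,abx)=\tfrac12 .
\]
These values determine a positive stochastic choice that satisfies \cneu{} and violates \eqref{E:reg}.\footnote{The proof in \citet{Sudano} draws choices independently across menus. The resulting choice functions need not be resolutions. The counterexample does not concern her characterizations of choice with independent steps.}
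\end{counterexample}

One might hope to restore the implication by assuming that individual behavior is not too erratic.
Only one theory is strong enough.

\begin{theorem}\label{T:reveal}
For a theory $\cT$, the following are equivalent:
\begin{itemize}
\item[(1)] $\cT=\cL$;
\item[(2)] for every $X$ and $P$, every positive $p\in\conv\cT(X)$ that satisfies \cneu{} belongs to $\Pop(\cA,\cA,P)$.
\end{itemize}
\end{theorem}

The implication from (1) to (2) is implicit in the proof of Theorem~5 of \citet{Sudano}.
For the converse, Appendix~\ref{A:counter} builds a counterexample from any irrational choice function.

\section{A characterization}\label{S:char}

Suppose that $p$ satisfies \cneu, and let $a\in S\subseteq X_i$ and $i\in J\subseteq I$.
The value $p(a,A)$ is the same for all menus with $A\cap X_i=S$ and $\pi(A)=J$.
Denote it by $p(a,S\mid J)$, and define
\[
q(a,S\mid J)=\sum_{J\subseteq K\subseteq I}(-1)^{|K\setminus J|}\,p(a,S\mid K).
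\]
This is a Block--Marschak polynomial in which whole classes are added, while the available part of the class of $a$ stays fixed.

\begin{theorem}\label{T:char}
Let $\cU$ be a theory. A stochastic choice $p$ belongs to $\Pop(\cL,\cU,P)$ if and only if it satisfies \cneu{} and, for all $i\in J\subseteq I$, the array
$\big(q(a,S\mid J)\big)_{a\in S\subseteq X_i}$
is a nonnegative multiple of an element of $\conv\cU(X_i)$.

In particular, $p\in\Pop(\cL,\cA,P)$ if and only if \cneu{} holds and all $q(a,S\mid J)$ are nonnegative.
\end{theorem}

The last statement involves at most $n2^{n-1}$ inequalities.
With singleton classes it is Falmagne's theorem.
With two classes the first step is automatically rational, so \cneu{} and \eqref{E:reg} characterize $\Pop(\cA,\cA,P)$.

In every representation, $q(a,S\mid J)$ is the share of agents who choose $a$ from $S$ and who rank exactly the classes in $J$ weakly below $i$.
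The data thus identify how behavior within a class varies with the position of that class.
They also single out a classification.

\begin{corollary}\label{C:finest}
For every positive $p$, there is a partition $P^*$ with $p\in\Pop(\cL,\cA,P^*)$ that refines every other partition with this property.
\end{corollary}

The classes of $P^*$ are the smallest sets to which all departures from rationality can be confined.
They are all singletons exactly when $p$ is \rum.

\section{A dichotomy}\label{S:dich}

Any population model can be characterized by introducing one unknown weight per type.
Theorem~\ref{T:char} is useful because it avoids this enumeration.
The next definition measures how far the enumeration can be avoided.

\begin{definition}
A \textbf{linear characterization} of a polytope $M$ is a system of linear equations and weak inequalities, in $p$ and auxiliary variables, that is solvable exactly when $p\in M$.
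We write $\size(M)$ for the least number of inequalities in such a system.
A model is \textbf{concise} if its size is at most $C^n$, for some constant $C$, on every set of $n$ items and for every partition, if the model involves one.
\end{definition}

Size is known as extension complexity, a notion going back to \citet{Yannakakis}.
A concise model has a characterization polynomial in the number of menus.
Both $\conv\cL$ and $\conv\cA$ are concise.

\begin{theorem}\label{T:dich}
Let $\cT$ and $\cU$ be theories.
The model $\Pop(\cT,\cU,\cdot)$ is concise if and only if $\cT=\cL$ and $\conv\cU$ is concise.

If $\cT\neq\cL$, there is $\gamma>0$ such that, for all large $n$, some partition $P$ of $n$ items with just one non-singleton class satisfies
\[
\size\big(\Pop(\cT,\cU,P)\big)\geqslant n^{\gamma n}.
\]
\end{theorem}

The two steps play very different roles.
Arbitrary context effects within classes are compatible with a concise characterization.
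No context effect among classes is, in a theory that allows the effect to be compounded by resolution.

The proof has three parts.
Any irrational choice function contains an item that is chosen only when a certain other item is present.
By composing copies of this effect, we construct agents whose decisions to enter a given class are freely specifiable on order $n\log n$ menus.
The data record the products of these decisions with choices inside the class.
A characterization must therefore describe all possible second moments of that many binary random variables.

For the model considered by \citet{Sudano}, the obstacle is much larger.

\begin{prop}\label{P:all}
Taking the maximum over partitions of $n$ items,
\[
\log_2\log_2\ \max_P\ \size\big(\Pop(\cA,\cA,P)\big)=\frac n2+O(\log n).
\]
Deciding whether $p\in\Pop(\cA,\cA,P)$ is NP-complete, when the input lists $P$ and rational choice probabilities for every menu.
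\end{prop}

\begin{remark}[On nonlinear axioms]
The lower bounds also constrain axioms stated as Boolean combinations of polynomial equations and inequalities in $p$ alone.
Restrict the polynomials to the affine hull of $M$ and discard those that vanish identically.
The product of the others must vanish on every facet, since otherwise the axioms would have constant truth value near a boundary point.
Their degrees thus sum to at least the number of facets, which is at least $\size(M)$.
\end{remark}

\section{A generalization}\label{S:gen}

\subsection{Personal classifications}

We now drop the common partition and allow classes to have subclasses.

\begin{definition}
A \textbf{repertoire} $\cB$ is a collection of choice functions, called \emph{rules}, that is closed under relabeling and restriction and is finite up to relabeling.
A \textbf{taxonomy} is a rooted tree with leaves $X$, in which each internal node has at least two children and carries a rule from $\cB$ on them.
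\end{definition}

Given a menu, the agent starts at the root.
At each node she applies its rule to the children that have an available item below them, until she reaches a leaf.
Let $\cH_h(X)$ be the set of choice functions induced by taxonomies with at most $h$ irrational rules on each path from the root.
Then $\cH_0(X)=\cL(X)$.
Setting $h=n$ removes the restriction and gives the theory \emph{generated} by $\cB$.
Members of a population may use different trees and different rules.

\begin{theorem}\label{T:depth}
Let the repertoire $\cB$ contain an irrational rule.
There are constants $\gamma,C>0$, depending only on $\cB$, such that for all $n\geqslant3$ and $0\leqslant h\leqslant n$,
\[
(h+2)^{\gamma n}\ \leqslant\ \size\big(\conv\cH_h(X)\big)\ \leqslant\ (h+2)^{Cn}.
\]
\end{theorem}

The upper bound is attained by the explicit system \eqref{E:flow} in Appendix~\ref{A:depth}.
If $h$ varies with $n$, the model is concise exactly when $h$ stays bounded.
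There are $n^{O(n)}$ taxonomies, so at $h=n$ listing the types is optimal up to the constant in the exponent.

\subsection{Theories of bounded rationality}

Without a common partition, a theory other than $\cL$ can be concise: $\cA$ is, since it restricts nothing.
This cannot happen for a finite repertoire, or under either property of Example~\ref{E:axioms}.

\begin{theorem}\label{T:models}
Let $\cT$ be a theory that is generated by a repertoire, or whose members all satisfy Expansion, or whose members all satisfy Weak WARP.
Then $\conv\cT$ is concise if and only if $\cT=\cL$.
In all other cases, $\size(\conv\cT(X))\geqslant n^{\gamma n}$ for some $\gamma>0$ and all large $n$.
\end{theorem}

In particular, populations following rational shortlist methods, or categorize then choose, have no concise characterization.
Nor does any theory strictly larger than $\cL$ that is contained in either model.

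The bounds above are unconditional.
They extend to arbitrary algorithms under the Exponential Time Hypothesis, which asserts that 3-SAT requires time exponential in the number of variables.

\begin{corollary}\label{C:eth}
Assume the Exponential Time Hypothesis, and fix theories $\cT\neq\cL$ and $\cU$.
Given $P$ and rational choice probabilities for every menu, no algorithm decides whether $p\in\Pop(\cT,\cU,P)$ in time polynomial in the length of the input.
If $\cT$ is as in Theorem~\ref{T:models}, the same holds for deciding whether $p\in\conv\cT(X)$.
\end{corollary}

\section{Related literature}\label{S:lit}

\subsection{On random utility}

\citet{Fiorini} proves Falmagne's theorem by viewing the Block--Marschak polynomials as a network flow.
\citet{CSZ} study flow formulations as computational tools for testing \rum.
System \eqref{E:flow} extends this approach to taxonomies, using the method of \citet{MRC} for turning dynamic programs into linear systems.

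\citet{LSS} study rational agents when only choices among classes are recorded and the composition of the classes is unknown.
Rankings that keep each class together are central to their analysis, as they are to Theorem~\ref{T:reveal}.
We instead observe the items and relax rationality.
\citet{DRS} consider populations of rational shortlist methods and find the enumeration of types impractical with twelve items.
Theorem~\ref{T:models} shows that, on the full domain of menus, no exact linear reformulation of that model is concise.

\subsection{On joint choice}

\citet{CMT} and \citet{KPA} ask when the joint choices of two agents come from a distribution over pairs of choice functions.
Separate conditions on the two agents suffice under a unique representation assumption, while in general further restrictions, such as Bell inequalities, are needed.
The proof of Theorem~\ref{T:char} uses a related idea.
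The distribution of rankings of classes is not unique, but behavior inside class $i$ is seen only when $i$ is selected.
For this event only the set of classes below $i$ matters, and its distribution \emph{is} unique.

\subsection{On the size of characterizations}

The correlation polytope has an NP-complete membership problem \citep{Pitowsky} and exponential extension complexity \citep{FMPTW,KW}.
Obtaining it as the image of a face is a standard route to lower bounds.
Storing order $n\log n$ bits in a permutation is likewise a familiar device in computational lower bounds \citep{LMS}.
Here the reduction has to work for a theory of which we know only that it contains some irrational member.

\section*{Conclusions}

With common classes, aggregate data do not separate categorization from rationality.
Among all theories, only utility maximization makes \cneu{} sufficient for a population representation.
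It is also the only theory of the first step that permits a concise characterization.
With personal taxonomies and a finite repertoire, the size of a characterization is governed by the number of irrational steps.

These results concern exact characterizations on all menus, and do not rule out simple approximate tests.
We also leave open the classification of the theories with concise aggregates outside the three cases of Theorem~\ref{T:models}.

\appendix
\section*{APPENDIX}

\section{Counterexamples}\label{A:counter}

A choice function is \emph{minimally irrational} if it is irrational and all its proper restrictions are rational.
Every irrational choice function has a minimally irrational restriction.
We say that $x$ \emph{beats} $y$ if $x$ is chosen from $\{x,y\}$.

\begin{lemma}\label{L:min}
Let $b$ be minimally irrational on $D$, and let $a=b(D)$. Then $|D|\geqslant3$, and one of the following holds:
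\begin{itemize}
\item[(i)] $b$ maximizes a single linear order on all menus other than $D$, and $a$ is not its top item;
\item[(ii)] $|D|=3$ and the binary choices form a cycle.
\end{itemize}
In both cases there are distinct $e,f\in D\setminus a$ with $b(D\setminus e)=b(af)=f$.
\end{lemma}

\begin{proof}
Choice functions on at most two items are rational.
If the binary choices are not transitive, they contain a cycle on three items, and minimality gives (ii).
Let $f$ be the item that beats $a$, and $e$ the third item.
Otherwise the binary choices form a linear order, which every proper restriction maximizes. This gives (i).
Let $f$ be the top item, and $e$ any item other than $a$ and $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:reveal}]
$(1)\Rightarrow(2)$.
Let $a,a'\in X_i$ and $x\notin X_i$.
In a \rum{} representation, the probability of $a'\succ x\succ a$ is $p(x,ax)-p(x,aa'x)$, which is zero by \cneu.
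So each class is an interval of every order in the support, and all these orders are resolutions with respect to $P$.

$(2)\Rightarrow(1)$.
Suppose $\cT\neq\cL$, and take $b\in\cT(D)$ as in Lemma~\ref{L:min}.
We find a set $C$, an item $x\notin C$ and $p\in\conv\cT(C\cup x)$ such that
\begin{equation}\label{E:ce}
\begin{gathered}
p(x,S\cup x)\text{ is constant over nonempty }S\subseteq C,\\
p(a,C\cup x)\geqslant\tfrac12,\qquad p(a,C)=0.
\end{gathered}
\end{equation}

\emph{Case (i), with $a$ not the bottom item.}
Let $x$ be the bottom item, $C=D\setminus x$ and $p=b$.
Item $x$ is never chosen from $S\cup x$, while $b(D)=a\neq b(C)$.

\emph{Case (i), with $a$ the bottom item.}
Let $x$ be the top item and $C=D\setminus x$.
Let $b'$ be the relabeling of $b$ whose order moves $x$ to the bottom and is unchanged on $C$.
From $S\cup x$, function $b$ chooses $x$ exactly when $S\neq C$, and $b'$ does so exactly when $S=C$.
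Neither chooses $a$ from $C$.
Take $p=(b+b')/2$.

\emph{Case (ii).}
Put $x=e$, so that $f$ beats $a$, $a$ beats $x$, and $x$ beats $f$.
Obtain $b'$ from $b$ by exchanging the labels $a$ and $x$.
Now replace $a$ by a class $\{a,a'\}$ in both functions.
Within this class choose $a$ over $a'$ for $b$, and $a'$ over $a$ for $b'$.
Call the resolutions $c$ and $c'$, and put $C=\{a,a',f\}$.
From $S\cup x$, function $c$ chooses $x$ exactly when $S=\{f\}$, and $c'$ does so exactly when $S\neq\{f\}$.
Moreover $c(C\cup x)=a$, $c(C)=f$ and $c'(C)=a'$.
Take $p=(c+c')/2$.

In each case \eqref{E:ce} holds, and its first line is \cneu{} for $P=\{C,\{x\}\}$.
Let $p_0$ be the aggregate of the uniform distribution over the orders that place $x$ first or last.
Then $\frac34p+\frac14p_0$ is positive, lies in $\conv\cT(C\cup x)$ and satisfies \cneu.
It gives $a$ probability at least $3/8$ in $C\cup x$ and at most $1/4$ in $C$, violating \eqref{E:reg}.
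\end{proof}

\section{Proofs}

\subsection{A rational first step}

We use Falmagne's theorem in the following form: a stochastic choice $\omega$ on $I$ is \rum{} if and only if $\sum_{K\supseteq J}(-1)^{|K\setminus J|}\omega(i,K)\geqslant0$ for all $i\in J\subseteq I$.
By M\"obius inversion, in any representation this sum is the probability that $J$ is the set of elements ranked weakly below $i$.

\begin{proof}[Proof of Theorem~\ref{T:char}]
$[\Rightarrow]$.
Let $Q$ be a representing population, and let $L_i$ be the set of classes that an agent ranks weakly below $i$.
\cneu{} holds, and
\[
p(a,S\mid J)=\sum_{K\supseteq J}Q\big(L_i=K,\ c_i(S)=a\big).
\]
M\"obius inversion gives $q(a,S\mid J)=Q(L_i=J,\ c_i(S)=a)$.
This array is $Q(L_i=J)$ times an element of $\conv\cU(X_i)$.

$[\Leftarrow]$.
By \cneu, $\omega(i,J)=\sum_{a\in S}p(a,S\mid J)$ does not depend on $S$, and it defines a stochastic choice on $I$.
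Write $q(\cdot,\cdot\mid J)=w_{iJ}\sigma_{iJ}$ on class $i$, with $w_{iJ}\geqslant0$ and $\sigma_{iJ}\in\conv\cU(X_i)$.
Summing over $a\in S$ shows that the $w_{iJ}$ are the Block--Marschak polynomials of $\omega$.
Hence $\omega$ is represented by a random order with $\Pr(L_i=J)=w_{iJ}$.

Draw this order. Then, for each $i$, draw $c_i\in\cU(X_i)$ from a distribution representing $\sigma_{iL_i}$.
From a menu with $A\cap X_i=S$ and $\pi(A)=J$, the resolution chooses $a$ with probability
\[
\sum_{K\supseteq J}w_{iK}\,\sigma_{iK}(a,S)=\sum_{K\supseteq J}q(a,S\mid K)=p(a,S\mid J).
\]

For the last statement, $\conv\cA(X_i)$ contains every stochastic choice on $X_i$, as is seen by drawing choices independently across menus.
Since $\sum_{a\in S}q(a,S\mid J)$ does not depend on $S$, the condition reduces to nonnegativity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:finest}]
Call $P$ admissible if $p\in\Pop(\cL,\cA,P)$.
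The one-class partition is admissible.
It suffices to show that the common refinement $P''$ of two admissible partitions $P,P'$ is admissible.

Classes $C\in P$ and $C'\in P'$ are nested or disjoint.
Otherwise take $a\in C\setminus C'$, $b\in C\cap C'$ and $x\in C'\setminus C$.
\cneu{} gives $p(x,abx)=p(x,ax)$ and $p(a,abx)=p(a,ax)$, so $p(b,abx)=0$, contradicting positivity.
Each class of $P''$ is therefore a class of $P$ or of $P'$, and \cneu{} holds for $P''$.

Take $C\in P''$, say with $C\in P$, and fix $a\in S\subseteq C$.
The representation for $P$ gives
\[
p(a,S\cup E)=\sum_T w_T\,\one[E\cap T=\varnothing]\qquad\text{for all }E\subseteq X\setminus C,
\]
where $w_T\geqslant0$ and $T$ ranges over the unions of other classes of $P$.
Each $T$ is also a union of classes of $P''$.
By M\"obius inversion, each polynomial $q(a,S\mid J)$ for $P''$ is zero or one of the $w_T$.
Theorem~\ref{T:char} applies.
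\end{proof}

\subsection{The basic construction}

The correlation polytope is $\COR(N)=\conv\{zz^{\top}\colon z\in\{0,1\}^N\}$.
By Theorem~1 of \citet{KW}, $\size(\COR(N))\geqslant1.5^N$.

Size does not increase when we take a face or an affine image.
If an affine inequality holds on a set $\cS$ of choice functions, the members satisfying it with equality span a face of $\conv\cS$.
We call this \emph{tightening} the inequality.
Limiting the items that may be chosen from a menu is a special case.

\begin{lemma}\label{L:prod}
Let $\cS$ be a set of choice functions, and let $\alpha_u,\beta_v,y_{uv}$, for $1\leqslant u,v\leqslant N$, be affine functions of $p$.
Suppose that on $\cS$ we have $\alpha_u,\beta_v\in\{0,1\}$ and $y_{uv}=\alpha_u\beta_v$.
Suppose also that for each $z\in\{0,1\}^N$ some member of $\cS$ has $\alpha=\beta=z$.
Then $y$ maps a face of $\conv\cS$ onto $\COR(N)$, and $\size(\conv\cS)\geqslant1.5^N$.
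\end{lemma}

\begin{proof}
On $\cS$ we have $\alpha_u+\beta_u-2y_{uu}=(\alpha_u-\beta_u)^2\geqslant0$.
Tighten these inequalities.
The remaining members have $y=\alpha\alpha^\top$, and every $\alpha\in\{0,1\}^N$ occurs.
\end{proof}

The next lemma stores many independent bits in a permutation, so that each bit can be read from a single position.

\begin{lemma}\label{L:hash}
Let $r\geqslant1$ and let $G$ have $g=4^r$ elements.
There are maps $\varphi_t\colon G\to\{0,1\}^r$, for $1\leqslant t\leqslant g/4$, with the following property.
For all $z_1,\dots,z_{g/4}\in\{0,1\}^r$, some bijection $\rho\colon\{1,\dots,g\}\to G$ satisfies $\varphi_t(\rho(t))=z_t$ for every $t\leqslant g/4$.
\end{lemma}

\begin{proof}
Identify $\{0,1\}^r$ with the field $\mathbb F$ of $k=2^r$ elements, and $G$ with $\mathbb F^2$.
Take distinct pairs $(\lambda_t,\mu_t)\in\mathbb F^2$ and set $\varphi_t(\xi,\eta)=\eta+\lambda_t\xi^2+\mu_t\xi$.
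Each set $\varphi_t^{-1}(z_t)$ has $k$ points.
Two such sets share at most two points, because a nonzero polynomial of degree at most two has at most two roots.

Consider $s\leqslant k^2/4$ of the sets. Let $U$ be their union, and let $m_x$ count those containing $x$.
By the Cauchy--Schwarz inequality,
\[
(sk)^2\leqslant|U|\sum_x m_x^2\leqslant|U|\,\big(sk+2s(s-1)\big)\leqslant|U|\,sk^2 .
\]
Thus $|U|\geqslant s$.
Hall's theorem gives distinct representatives $\rho(t)\in\varphi_t^{-1}(z_t)$, which we extend to a bijection.
\end{proof}

\begin{lemma}\label{L:chain}
Let $b$ be minimally irrational on $d$ items.
Let $r,\ell\geqslant1$, $g=4^r$ and $N=\ell rg/4$.
There are a set $Y$ of $1+g(d-1+\ell)$ items, an item $o\in Y$, items $f_u\neq o$, menus $A_{u0},A_{u1}\supseteq\{o,f_u\}$ for $1\leqslant u\leqslant N$, and choice functions $c_z$ on $Y$ for $z\in\{0,1\}^N$, such that:
\begin{itemize}
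\item[(a)] $c_z(A_{u\epsilon})=o$ if $z_u=\epsilon$, and $c_z(A_{u\epsilon})=f_u$ otherwise;
\item[(b)] $c_z(Y)=o$ and $c_z(\{o,f_u\})=f_u$, and for each $x\in Y$ the choice $c_z(\{o,x\})$ does not depend on $z$;
\item[(c)] $c_z$ is induced by a taxonomy in which $g$ nodes carry $b$ and all other internal nodes have two children.
\end{itemize}
\end{lemma}

We call this family a \emph{chain}. By (c), it lies in every theory containing $b$.

\begin{proof}
Take $D,a,e,f$ from Lemma~\ref{L:min}.
The set $Y$ consists of $o$, of $\ell$ disjoint copies $G_1,\dots,G_\ell$ of $G$, and, for each $t\leqslant g$, of an item $s_t$ and a copy $F_t$ of $D\setminus\{a,e\}$.

Index the coordinates of $z$ by triples $u=(j,t,m)$ with $j\leqslant\ell$, $t\leqslant g/4$ and $m\leqslant r$.
Lemma~\ref{L:hash} gives bijections $\rho_j\colon\{1,\dots,g\}\to G_j$ such that bit $m$ of $\varphi_t(\rho_j(t))$ is $z_{(j,t,m)}$.
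Put
\[
Z_t=\{s_t,\rho_1(t),\dots,\rho_\ell(t)\},\qquad W_0=\{o\},\qquad W_t=W_{t-1}\cup F_t\cup Z_t .
\]
The taxonomy has root $W_g=Y$.
At node $W_t$ it applies $b$, with $W_{t-1}$ in the role of $a$, with $Z_t$ in the role of $e$, and with the items of $F_t$ in the remaining roles.
Within $Z_t$ it maximizes any linear order, by two-item steps.
This defines $c_z$ and proves (c).

For $u=(j,t,m)$, let $f_u$ be the copy of $f$ in $F_t$, and let
\[
A_{u\epsilon}=\{o\}\cup\bigcup_{t'\leqslant g}F_{t'}\cup\{s_{t'}\colon t'\neq t\}\cup\{x\in G_j\colon\text{bit $m$ of }\varphi_t(x)\text{ is }\epsilon\}.
\]
This menu does not depend on $z$.
At each node $W_{t'}$ with $t'\neq t$ all children are available, so the agent moves to $W_{t'-1}$.
At $W_t$, the child $Z_t$ is available exactly when $\rho_j(t)\in A_{u\epsilon}$, that is, when $z_u=\epsilon$.
In that case the agent continues to $o$.
Otherwise she chooses $f_u$, since $b(D\setminus e)=f$.
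This proves (a).

From $Y$ the agent descends to $o$.
The choice from $\{o,x\}$ is given by $b$ on $a$ and the role of $x$.
That role is fixed for $x\in F_t$ and is $e$ for all other $x\neq o$.
Since $b(af)=f$, (b) follows.
\end{proof}

\subsection{The dichotomy}

If a nonempty polytope $M$ has size $s$, the cone $\{(\tau p,\tau)\colon\tau\geqslant0,\ p\in M\}$ has a linear description with $s+1$ inequalities.
To see this, multiply all constant terms by $\tau$ and require $\tau\geqslant0$; at $\tau=0$, boundedness of $M$ leaves only the origin.
It follows that the convex hull of $K$ polytopes of size at most $s$ has size at most $K(s+1)$.

\begin{proof}[Proof of Theorem~\ref{T:dich}]
By Theorem~\ref{T:char} and the preceding observation,
\[
\size\big(\Pop(\cL,\cU,P)\big)\leqslant2^{|I|-1}\sum_{i\in I}\big(\size(\conv\cU(X_i))+1\big).
\]
So $\Pop(\cL,\cU,\cdot)$ is concise if $\conv\cU$ is.
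The latter condition is necessary, since $\conv\cU(X)$ is the model for the one-class partition.
It remains to prove the lower bound when $\cT\neq\cL$.

Take a chain in $\cT$ with $\ell=1$, so that $N=rg/4$.
Replace $o$ by a class $W$, and let the other items of $Y$ be singleton classes.
The index set of this partition is $Y$.
For every resolution $c$, every menu $A\subseteq Y$ containing $o$, and all $x\in B\subseteq W$,
\begin{equation}\label{E:product}
\one\big[c((A\setminus o)\cup B)=x\big]=\one[c_Y(A)=o]\cdot\one[c_W(B)=x].
\end{equation}
Let $\alpha_u=\one[c_Y(A_{u1})=o]$.
Summing \eqref{E:product} over $x\in B=W$ shows that $\alpha_u$ is linear in $c$.
By \eqref{E:product}, so is the product of $\alpha_u$ with any linear function of $c_W$.
By Lemma~\ref{L:chain}, $\alpha$ takes every value in $\{0,1\}^N$.
The functions $c_Y$ and $c_W$ can be chosen separately.
To apply Lemma~\ref{L:prod}, we thus need only a linear map $\beta$ that sends $\cU(W)$ onto $\{0,1\}^N$.

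If $\cU\neq\cL$, let $W$ carry a chain in $\cU$ with the same $r$ and $\ell$, with distinguished item $o'$ and menus $A'_{v\epsilon}$.
Set $\beta_v=\one[c_W(A'_{v1})=o']$.

If $\cU=\cL$, let $W=G$.
The indicator that $x$ is ranked $t$-th is linear in $c_W$, since it equals
\[
R_{xt}=\sum_{\substack{B\ni x\\|B|=g-t+1}}\ \sum_{B\subseteq B'\subseteq W}(-1)^{|B'\setminus B|}\,\one[c_W(B')=x].
\]
For $v=(t,m)$, let $\beta_v$ be the sum of $R_{xt}$ over the items $x$ for which bit $m$ of $\varphi_t(x)$ is one.
This takes values in $\{0,1\}$, and $\beta$ is onto by Lemma~\ref{L:hash}.

In both cases the size is at least $1.5^N$.
The construction uses at most $\kappa g$ items, with $\kappa$ depending only on the theories.
Given a large $n$, take the largest $g=4^r\leqslant n/\kappa$ and add the unused items to the class $W$.
The enlarged model projects onto the original one, because $\cU$ is closed under restriction and under adding items at the bottom.
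Finally, $N=\frac18g\log_2g=\Omega(n\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:all}]
\emph{Lower bound.}
Take a class $W$ with $\lfloor n/2\rfloor+1$ items, fix $o\in W$, and let the other classes be singletons.
Let $E_1,\dots,E_N$ be the nonempty subsets of $X\setminus W$, so that $N=2^{\lceil n/2\rceil-1}-1$.
There are distinct sets $B_1,\dots,B_N\subseteq W$ that properly contain $\{o\}$.
Put
\[
\alpha_u=p(W,E_u\cup W),\qquad\beta_v=p(o,B_v),\qquad y_{uv}=p(o,E_u\cup B_v).
\]
Every resolution has $y_{uv}=\alpha_u\beta_v$.
Define a resolution $c_z$ as follows.
Against $E_u$ it selects $W$ if $z_u=1$, and a fixed item of $E_u$ otherwise.
From $B_v$ it selects $o$ if $z_v=1$, and a fixed other item otherwise.
Its remaining choices within $W$ are fixed.
Lemma~\ref{L:prod} gives size at least $1.5^N$.

\emph{Upper bound.}
If $|I|\leqslant n/2$, there are at most $n^{2^{n/2}}$ functions $c_I$.
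Otherwise each class has at most $n/2+1$ items, and there are at most $n^{n2^{n/2+1}}$ families $(c_i)_{i\in I}$.
Fix $c_I$ in the first case and $(c_i)$ in the second.
The aggregates that remain form a linear image of a product of simplices, of size at most $n2^n$.
Taking the convex hull over the fixed component gives the bound.

\emph{Complexity.}
By Carath\'eodory's theorem, a member of the model is a mixture of at most $n2^{n-1}+1$ resolutions.
Given these, membership can be verified by linear programming, so the problem is in NP.

Deciding membership in $\COR(N)$ is NP-hard \citep{Pitowsky}.
Padding with zeros, we may assume that $N$ has the form above.
Each coordinate of $c_z$ is a polynomial of degree at most two in $z$.
Given a rational $N\times N$ matrix $V$, replace $z_u$ by $V_{uu}$ in these polynomials, and replace the product of a first-step variable $z_u$ and a second-step variable $z_v$ by $V_{uv}$.
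The resulting table $\Phi(V)$ is affine in $V$ and has $O(N^2\log N)$ entries.

Since $\Phi(zz^\top)=c_z$, the table belongs to the model if $V\in\COR(N)$.
Conversely, $\Phi(V)$ always satisfies $y=V$ and $\alpha_u=\beta_u=y_{uu}$.
If it belongs to the model, it lies in the face of Lemma~\ref{L:prod}, and so $V\in\COR(N)$.
When $\Phi(V)$ is not a stochastic choice, the reduction returns a fixed negative instance.
\end{proof}

\subsection{Personal classifications}\label{A:depth}

Let $\bar d$ be the largest number of items on which a rule of $\cB$ is defined.

\begin{proof}[Proof of the upper bound in Theorem~\ref{T:depth}]
A rational rule can be replaced by two-item steps.
We may thus assume that each internal node is either binary or irrational.

The \emph{state} of a node is a triple $s=(Y,\cE,t)$.
Here $Y$ is its set of leaves and $t$ is its number of irrational strict ancestors.
The family $\cE$ consists of the sets $E\subseteq X\setminus Y$ such that the agent reaches the node from $S\cup E$, for nonempty $S\subseteq Y$; this does not depend on $S$.
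The root has state $s_0=(X,\{\varnothing\},0)$.

A \emph{move} at $s$ is a partition $Y_1,\dots,Y_k$ of $Y$, with $k\geqslant2$, together with a rule $b\in\cB$ on $\{1,\dots,k\}$.
The rule must be binary or irrational, and it must be binary if $t=h$.
The move determines the states of the children.
Child $j$ has leaves $Y_j$ and family
\[
\cE_j=\big\{E\subseteq X\setminus Y_j\colon E\setminus Y\in\cE,\ \ b\big(\{j\}\cup\{l\colon E\cap Y_l\neq\varnothing\}\big)=j\big\},
\]
and its counter is $t+1$ if $b$ is irrational and $t$ otherwise.
We keep only the states reachable from $s_0$.

Introduce a variable $\lambda(m)\geqslant0$ for each move, and a variable $\mu(s)$ for each state. Consider the system
\begin{equation}\label{E:flow}
\begin{aligned}
\mu(s)&=\one[s=s_0]+\sum_{m\text{ having child }s}\lambda(m)&&\text{for all }s,\\
\mu(s)&=\sum_{m\text{ at }s}\lambda(m)&&\text{for all }s\text{ with }|Y|\geqslant2,\\
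p(a,A)&=\sum_{s=(\{a\},\cE,t)\colon A\setminus a\in\cE}\mu(s)&&\text{for all }a\in A.
\end{aligned}
\end{equation}
The indicators of the states and moves of a taxonomy solve \eqref{E:flow} for its choice function.
By linearity, the system is solvable for every $p\in\conv\cH_h(X)$.

Conversely, take a solution and grow a random taxonomy from $s_0$, using move $m$ at state $s$ with probability $\lambda(m)/\mu(s)$.
Only states with $\mu(s)>0$ are reached.
A state occurs at most once in a tree, since distinct nodes have distinct sets of leaves.
By downward induction on $|Y|$, state $s$ occurs with probability $\mu(s)$ and move $m$ with probability $\lambda(m)$.
The last line of \eqref{E:flow} then says that the random taxonomy generates $p$.

It remains to count the moves.
Let $R$ be the number of pairs consisting of a rule of $\cB$ on some $\{1,\dots,k\}$ and a selected child.
Given a path from the root to a node, record these pairs for its irrational steps.
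Also label each item as belonging to $Y$, as split off on the winning side of a binary step, as split off on the losing side, or as split off in child $l$ of the $\tau$-th irrational step.

These records determine the state.
Indeed, $E\in\cE$ exactly when $E$ contains no item split off on a winning side and every recorded rule selects its recorded child.
So there are at most $(R+1)^h(h\bar d+3)^n$ states, each with at most $R\bar d^{\,n}$ moves.
As $h\leqslant n$, the number of inequalities is at most $(h+2)^{Cn}$.
\end{proof}

For the lower bound we find a face on which all agents share a class.
Call $M$ a \emph{module} of $c$ if $c$ is a resolution with respect to the partition into $M$ and singletons.
The following facts are immediate from the definition.
The leaves below any node of a taxonomy form a module.
The intersection of a module with a subset, if nonempty, is a module of the restriction to that subset.
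If $x,x'\in M$ and $E\cap M=\varnothing$, the restrictions to $E\cup x$ and $E\cup x'$ are relabelings of each other.

A choice function is \emph{prime} if its only modules are the singletons and its whole domain.
A function that is not prime is a resolution of proper restrictions of itself.
Hence minimally irrational functions are prime.
By induction, every member of $\cH_h(X)$ is induced by some taxonomy whose rules are prime members of $\cB$, possibly with more than $h$ irrational steps.
Let $b^*\in\cB$ be a prime rule with the largest domain $K$. Then $|K|\geqslant3$.

\begin{lemma}\label{L:module}
Let $K\subseteq X$, and let $c\in\cH_h(X)$ have restriction $b^*$ to $K$.
\begin{itemize}
\item[(a)] If $k\in K$, $x\notin K$ and $\{k,x\}$ is a module of $c|_{K\cup x}$, then $K$ is not a module of $c|_{K\cup x}$.
\item[(b)] The set $M(c)=K\cup\{x\notin K\colon K\text{ is not a module of }c|_{K\cup x}\}$ is a module of $c$.
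\end{itemize}
\end{lemma}

\begin{proof}
(a) The restriction to $(K\setminus k)\cup x$ is a relabeling of $b^*$.
If $K$ were a module, $K\setminus k$ would be a module of this restriction, contradicting primality.

(b) Represent $c$ with prime rules, and let $Y$ be the set of leaves of the lowest node above all of $K$.
Its children divide $K$ into at least two modules of $b^*$, which must be singletons.
By the maximality of $|K|$, every child contains exactly one element of $K$.
If $x\in Y\setminus K$, then $x$ shares a child with some $k\in K$, and $x\in M(c)$ by (a).
If $x\notin Y$, then $K=Y\cap(K\cup x)$ is a module of $c|_{K\cup x}$.
Thus $M(c)=Y$.
\end{proof}

If the domains of $c$ and $c'$ meet only in $o$, write $c[c']$ for the resolution that replaces $o$ in $c$ by the domain of $c'$ and applies $c'$ there.

\begin{proof}[Proof of the lower bound in Theorem~\ref{T:depth}]
The uniform distribution over orders satisfies all Block--Marschak inequalities strictly.
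So $\conv\cL(X)$, and therefore $\conv\cH_h(X)$, has dimension $\sum_A(|A|-1)\geqslant2^{n-1}$.
The size of a polytope is at least its dimension, which settles the case $h<32\bar d$.

Let $h\geqslant32\bar d$.
Take the largest $g=4^r\leqslant h/(8\bar d)$, and let $\ell=\lfloor n/(8g)\rfloor$.
Then $r,\ell\geqslant1$ and
\[
N=\ell rg/4\geqslant nr/64=\Omega\big(n\log(h+2)\big).
\]
Using a minimally irrational rule of $\cB$, take two chains, $c_z$ on $Y$ and $c'_z$ on $Y'$.
Arrange that any two of $Y,K,Y'$ meet exactly in $o$.
Together these sets have at most $2g\bar d+2g\ell+\bar d\leqslant n$ items.
Let $\hat c_z$ be $c_z[b^*[c'_z]]$, with the unused items added at the bottom in a fixed order.
It has at most $2g+1\leqslant h$ irrational steps on each path.

By Lemma~\ref{L:chain}(b), for each $x\notin K$ the restriction of $\hat c_z$ to $K\cup x$ does not depend on $z$.
Let $\cS$ consist of the members of $\cH_h(X)$ with these same restrictions. It spans a face.
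For $x\notin K\cup Y'$, the set $K$ is a module of the restriction to $K\cup x$.
For $x\in Y'\setminus o$, the set $\{o,x\}$ is a module, so $K$ is not.
By Lemma~\ref{L:module}, $K\cup Y'$ is a module of every member of $\cS$.
Consequently, on $\cS$,
\[
p(o,A_{u1}\cup A'_{v1})=p(o,A_{u1})\,p(o,A'_{v1}).
\]
At $\hat c_z$ the two factors are $z_u$ and $z_v$.
Lemma~\ref{L:prod} gives size at least $1.5^N$.
\end{proof}

\subsection{Theories of bounded rationality}

\begin{proof}[Proof of Theorem~\ref{T:models}]
Falmagne's theorem covers $\cT=\cL$, and Theorem~\ref{T:depth} with $h=n$ covers the other theories generated by a repertoire.
In the remaining cases we use chains in $\cT$ with $\ell=1$, whose domains meet pairwise only in $o$.
We prove a lower bound of $1.5^N$, with $N=\frac18g\log_2g$, on a set of $O(g)$ items.
This suffices, since $\conv\cT(X)$ projects onto $\conv\cT(X')$ whenever $X'\subseteq X$.

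\emph{Weak WARP.}
Consider the functions $\hat c_z=c_z[c'_z]$ on $Y\cup Y'$.
Write $A_u=A_{u1}$ and $B_v=A'_{v1}$.
Every $\hat c_z$ satisfies the following conditions, for all $u$ and $v$:
\begin{itemize}
\item both $f_u$ and $f'_v$ beat $o$;
\item the choices from $A_u$ and from $A_u\cup Y'$ lie in $\{o,f_u\}$;
\item the choices from $B_v$ and from $Y\cup B_v$ lie in $\{o,f'_v\}$;
\item the choice from $A_u\cup B_v$ lies in $\{o,f_u,f'_v\}$.
\end{itemize}
Pass to the face of $\conv\cT(Y\cup Y')$ defined by these conditions.
On it, Weak WARP gives
\[
p(o,A_u)\leqslant p(o,A_u\cup Y')\qquad\text{and}\qquad p(o,B_v)\leqslant p(o,Y\cup B_v).
\]
Tighten these inequalities. Every $\hat c_z$ remains, by Lemma~\ref{L:chain}(b).

Let $c$ be any remaining function, and let $C=A_u\cup B_v$.
If $c(A_u)\neq o$, then $c(A_u\cup Y')=f_u$, and Weak WARP gives $c(C)\neq o$.
In the same way, $c(B_v)\neq o$ implies $c(C)\neq o$.
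If $c(A_u)=c(B_v)=o$, Weak WARP excludes both $c(C)=f_u$ and $c(C)=f'_v$, so $c(C)=o$.
Lemma~\ref{L:prod} applies with $\alpha_u=p(o,A_u)$, $\beta_v=p(o,B_v)$ and $y_{uv}=p(o,A_u\cup B_v)$.

\emph{Expansion.}
Take three chains $c^j_z$ with menus $A^j_{u\epsilon}$, for $j=1,2,3$, and let $\hat c_z=c^1_z[c^2_z[c^3_z]]$.
Put $\alpha^j_{u\epsilon}=p(o,A^j_{u\epsilon})$.
For $j\neq j'$, Expansion says that every member of $\cT$ satisfies
\begin{equation}\label{E:exp}
p\big(o,A^j_{u\epsilon}\cup A^{j'}_{v\delta}\big)\geqslant\alpha^j_{u\epsilon}\,\alpha^{j'}_{v\delta}.
\end{equation}
At $\hat c_z$ equality holds, and $\alpha^j_{u\epsilon}=\one[z_u=\epsilon]$.
Each of the next three steps therefore retains every $\hat c_z$.

First, require $p(o,A^j_{u0}\cup A^{j'}_{u1})=0$ for all $u$ and all $j\neq j'$.
By \eqref{E:exp}, the remaining functions satisfy $\alpha^j_{u0}+\alpha^{j'}_{u1}\leqslant1$.

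Second, tighten these inequalities.
For distinct $j,j',j''$ we obtain $\alpha^j_{u1}=1-\alpha^{j''}_{u0}=\alpha^{j'}_{u1}$.
Each remaining function thus has a vector $\zeta\in\{0,1\}^N$ with $\alpha^j_{u\epsilon}=\one[\zeta_u=\epsilon]$ for all $j$.
By \eqref{E:exp}, it satisfies
\[
\sum_{\epsilon,\delta\in\{0,1\}}p\big(o,A^1_{u\epsilon}\cup A^2_{v\delta}\big)\geqslant1,
\]
because the term with $(\epsilon,\delta)=(\zeta_u,\zeta_v)$ equals one.

Third, tighten these inequalities too.
The other three terms then vanish, so $p(o,A^1_{u1}\cup A^2_{v1})=\alpha^1_{u1}\alpha^2_{v1}$.
Lemma~\ref{L:prod} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:eth}]
We use two known results.
Under the hypothesis, the independence number of a graph with $N$ vertices cannot be computed in time $2^{o(N)}$ \citep{IPZ}.
Given a membership oracle for a convex body, a ball inside it and a ball containing it, a linear function can be maximized to prescribed accuracy in oracle-polynomial time \citep[Section~4.3]{GLS}.

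In each lower bound above, $y$ maps a face of the model onto $\COR(N)$, with $N=\Omega(n\log n)$.
For a graph on $\{1,\dots,N\}$, the maximum on this face of
\[
\theta=\sum_u y_{uu}-\sum_{\text{edges }uv}y_{uv}
\]
is the independence number.
The face is reached in a bounded number $k$ of rounds of tightening.
Let $\Lambda_j$ be the sum of the slacks in round $j$.
On the functions that survive the earlier rounds, it is a nonnegative integer that vanishes exactly on those surviving round $j$.

The coefficients of $\theta$ and the $\Lambda_j$ can be computed in time $2^{O(n)}$.
Their absolute values on choice functions are at most some $H=2^{O(n)}$.
The maximum of $\theta-\sum_j(10H)^{k+1-j}\Lambda_j$ over the whole model is then attained on the face, and equals the independence number.

We work in the affine space defined by adding-up and, for a common partition, by \cneu.
The model contains its rational submodel.
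By Falmagne's theorem and Theorem~\ref{T:char}, that submodel is defined in this space by inequalities with coefficients in $\{0,\pm1\}$.
At the aggregate of the uniform distribution over its orders, each inequality has slack at least $1/n!$, since the slack is the probability of a nonempty event.
The model thus contains a known ball of radius $2^{-O(n\log n)}$, and it lies in the unit cube.

A polynomial membership algorithm would therefore compute the independence number in time $2^{O(n)}=2^{o(N)}$, a contradiction.
\end{proof}

\end{document}
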